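# The Price of Unknown Dynamics in Change Point Detection for Multivariate Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sequential change point detection (CPD) in the model behind multivariate singular spectrum analysis (mSSA), where $N$ series obey a common unknown linear recurrence of order $k$ and are observed in Gaussian noise. Given $T_0$ training samples and a false alarm rate $1/\gamma$, we determine how much energy a change must accumulate in $d$ steps to be detected within those steps. The answer is $2\log(\gamma/d)$ plus an excess, which we identify up to absolute constants in all five parameters at once. No spectral gap, frequency separation or amplitude bound is assumed. The critical training length is $k^2d$. A polynomial-time detector is within a constant factor of the optimal energy throughout.

## 1 Introduction

Many multivariate time series are combinations of a few trends, harmonics and damped oscillations. Alanqary, Alomar and Shah [1] proposed a CUSUM rule for such data, based on mSSA, and bounded its average running length (ARL). Their guarantee requires a spectral gap in the training data and a positive angle between the pre- and post-change subspaces. It comes with no lower bound.

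This leaves three basic questions open. Which changes can be detected within a given delay? How much do additional series help? How much training is needed?

**Contributions.** One formula answers all three. Put
$$u=\log\frac\gamma d,\qquad H=k\log\Big(1+\frac{du}{k^2}\Big),\qquad A=Nk\log\Big(1+\sqrt{\frac{u+H}{Nk}}\Big),\qquad \varepsilon=\frac{k^2d}{T_0}.\tag{1}$$
In units of the noise variance, the minimax energy for detection within $d$ steps is
$$2u+\Theta\big(\sqrt u+A+H+\varepsilon u\big).$$
The terms $2u$ and $\sqrt u$ are needed even when both signals are known. The term $A$ is the price of the unknown amplitudes, $H$ of the unknown frequencies, and $\varepsilon u$ of finite training.

The proof rests on three properties of low-order recurrences. They concentrate on $O(k)$ coordinates in one of four fixed bases. Their tensor powers span a small space. When non-explosive, they are annihilated by a causal filter close to the identity.

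## 2 Model and Problem Statement

We observe $\mathbf X(t)=\mathbf f(t)+\mathbf e(t)\in\mathbb R^N$ for $t\ge1$. The noise entries are independent Gaussians of known variance, normalized to one. For an unknown $\tau>T_0$, the latent series is $\mathbf f_0(t)$ for $t<\tau$ and $\mathbf f_1(t)$ for $t\ge\tau$.

**Definition 2.1 (Signal class).** $\mathcal F_k$ is the set of $\mathbf f:\mathbb Z\to\mathbb R^N$ such that $\sum_jp_j\mathbf f(t-j)=0$ for all $t$, for some real polynomial $p$ with $\deg p\le k$ and $p(0)=1$. We call $\mathbf f$ *non-explosive* if $p$ can be chosen without zeros in the open unit disc $\mathbb D$. The set $\mathcal M_k\subset\mathbb R^{d\times N}$ consists of the windows of $d$ consecutive values of members of $\mathcal F_k$.

We assume only that $\mathbf f_0,\mathbf f_1\in\mathcal F_k$ and that $\mathbf f_0$ is non-explosive. In the spatio-temporal model of [1, 2], $k$ corresponds to the number of fundamental series times their Hankel rank. Roots may repeat or nearly coincide. Changes of amplitude or phase that preserve the subspace are included.

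**Definition 2.2 (Critical energy).** A detector is a possibly randomized stopping time $\hat\tau>T_0$. It is *valid* if $P(\hat\tau=t\mid\tau=\infty)\le1/\gamma$ for every $t$ and every $\mathbf f_0$. It *attains energy $E$ at delay $d$* if, for all $\tau,\mathbf f_0,\mathbf f_1$,
$$\sum_{t=\tau}^{\tau+d-1}\|\mathbf f_1(t)-\mathbf f_0(t)\|^2\ge E\quad\Longrightarrow\quad P(\hat\tau<\tau+d)\ge0.9 .$$
The critical energy $\mathcal E^*(d)$ is the infimum of the energies attained by valid detectors.

Validity implies $ARL_0=\mathbb E[\hat\tau-T_0\mid\tau=\infty]\ge\gamma/2$.

**Notation.** The constants $c,C$, and those implied by $\lesssim$ and $\asymp$, are absolute. Unmarked norms are Euclidean or Frobenius, and polynomials are identified with their coefficient vectors. We assume $k\ge2$. For a large absolute constant $C_0$, we call $d$ *admissible* if
$$d\ge k,\qquad T_0\ge C_0k^2d,\qquad\gamma\ge C_0d^2 .$$
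We also write $\psi=u+H+\sqrt{Nk(u+H)}$. Treating $u+H\le3Nk$ and $u+H>3Nk$ separately gives
$$\psi\asymp u+A+H\ \text{ always},\qquad \psi\asymp A+H\ \text{ if }u<Nk+H.\tag{2}$$

## 3 Algorithm

At each time, and for each admissible $d$, the detector tests the latest window $t_0+1,\dots,t_0+d$, provided $t_0\ge T_0$. It stops at the first rejection. Set
$$n=\min\{\lfloor T_0/6\rfloor,\lceil C_0k^2du\rceil\},\qquad\delta=k^2/n,\qquad \bar u=\log(9\gamma d^2).$$
Then $\delta d\le7/C_0$, $\delta d\lesssim\varepsilon+1/u$, and $\log n\lesssim\bar u\asymp u$. Each $C$ below is a sufficiently large constant.

**Step 1. Learn a filter.** Add independent standard Gaussian noise to the $6n$ samples preceding the window, and also subtract the same noise. This gives independent copies $\mathbf X',\mathbf X''$ with noise variance $2$. For a polynomial $a$, write $\mathbf X'[a]=\sum_ja_j\mathbf X'(t_0-j)$. Define
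$$\|g\|_B=\int_{\mathbb D}|g'(w)|\,(1-|w|+1/n)^{-1/2}\,d^2w .$$
Let $\mathcal Q$ be the convex set of real polynomials $Q$ of degree less than $2n$ with
$$\sup_{\mathbb D}|Q|\le1,\qquad Q(0)\ge1-C\delta,\qquad\|Q\|_B\le C\sqrt\delta .\tag{3}$$
The dictionary $\mathcal D$ consists of the monomials $z^j$ with $j<4n$, together with
$$a_w(z)=(1-|w|+1/n)^{1/2}\sum_{j<4n}(wz)^j$$
for $w$ in an $n^{-2}$-net of $\mathbb D$. It has $O(n^4)$ elements, each of norm at most $3$.

Put $R=\min\{N,k\}$ and $\lambda_v=\sqrt{(R+v)(N+v)}$. Find the least $v\in\{1,2,4,\dots\}$ for which some $Q\in\mathcal Q$ and vectors $y_a\in\mathbb C^N$ satisfy
$$\|y_a\|^2\le C(R+v),\qquad\big|\langle\mathbf X'[a'],\mathbf X'[Qa]-y_a\rangle-2N\langle a',Qa\rangle\big|\le C\lambda_v\qquad(a,a'\in\mathcal D).\tag{4}$$
Call the resulting filter $\hat Q$.

**Step 2. Form the residual.** On the window, convolution with $Q$ has the form $T_Q(\text{window})+\Phi_Q(\text{past})$, where $T_Q$ is a $d\times d$ lower triangular Toeplitz matrix. Put $L=T_{\hat Q}^{-1}\Phi_{\hat Q}$ and $\rho^2=1+C\delta d$, and define
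$$\mathbf Y=\rho^{-1}\big(\mathbf X_{\rm window}+L\mathbf X''+\Xi\big).\tag{5}$$
The columns of $\Xi$ are fresh Gaussians with covariance $(\rho^2-1)I-2LL^T$. Appendix B.5 shows that this matrix is positive semidefinite.

**Step 3a. Sparse test.** Given $K\ge1$ and $x\ge1$, put $h=\log(1+dx/K^2)+x/K$ and $\theta=2\sqrt{Nh}+2h$. For a matrix with rows $\mathbf Y_j$, let
$$S(\mathbf Y)=\sum_j\big(\|\mathbf Y_j\|^2-N-\theta\big)_+\ \text{ if }h\ge\tfrac12,\qquad S(\mathbf Y)=\|\mathbf Y\|^2\ \text{ otherwise}.\tag{6}$$
Let $\bar S$ be $S$ minus its mean under pure noise. Take $K=Ck$ and $x=\bar u$. Reject if $\max_i\bar S(U_i\mathbf Y)>C\psi$, where $U_1,\dots,U_4$ come from Proposition 4.1.

**Step 3b. Likelihood test.** Put $G(\mathbf Y)=\sup\{\langle F,\mathbf Y\rangle:F\in\mathcal M_{2k},\ \|F\|=1\}$ and $\Lambda=C(A+H)$. Reject if
$$G(\mathbf Y)^2>(2+C\delta d)(2\Lambda+\bar u+2\log\bar u).\tag{7}$$

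The *efficient detector* always uses Step 3a. The *refined detector* uses Step 3b instead when $u\ge Nk+H$.

## 4 Theoretical Results

### 4.1 Structure of the Model

**Proposition 4.1 (Concentration in fixed bases).** For each $d$ there are orthogonal $d\times d$ matrices $U_1,\dots,U_4$, each applicable in $O(d\log d)$ operations, with the following property. For every $k$, $N$ and $F\in\mathcal M_k$, some $U_iF$ has a set of at most $Ck$ rows whose squared norms sum to at least $c\|F\|^2$.

**Proposition 4.2 (Gaussian supremum).** Let $Z\in\mathbb R^{d\times N}$ be standard Gaussian. For every integer $q\ge1$,
$$P\Big(\sup_{F\in\mathcal M_k,\,\|F\|=1}\langle F,Z\rangle^2\ge2q\Big)\le e\sqrt q\,e^{-q}D_q,\qquad D_q=\binom{q+Nk}{Nk}\Big(e^2\Big(1+\frac{qd}{k^2}\Big)\Big)^k .$$

**Proposition 4.3 (Annihilating filter).** Let $n\ge Ck^2$. Every real polynomial $p$ of degree at most $k$ without zeros in $\mathbb D$ divides some $Q_*\in\mathcal Q$.

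**Proposition 4.4 (Removing the pre-change signal).** Suppose $\tau>t_0$, and let $\Delta$ be the window of $\mathbf f-\mathbf f_0$. Then $\mathbf Y=\Delta/\rho+B+Z$, where $Z$ is standard Gaussian, $B$ is independent of $Z$, and
$$P\big(\|B\|^2>C\delta d\,\lambda_v\big)\le e^{-v}\qquad\text{for every }v\ge\log n .$$

### 4.2 The Critical Energy

**Theorem 4.1.** For every $N$ and every admissible $d$,
$$c\big(\sqrt u+A+H+\varepsilon u\big)\le\mathcal E^*(d)-2u\le C\big(\sqrt u+A+H+\varepsilon u\big).$$
The refined detector is valid and attains the upper bound for all admissible $d$ simultaneously.

**Theorem 4.2.** The efficient detector is valid and runs in polynomial time per observation. It attains energy $C\psi\asymp\mathcal E^*(d)$ for all admissible $d$ simultaneously.

**Theorem 4.3.** For every $N$, every $2\le d\le T_0$ and every $\gamma\ge C_0d$,
$$\mathcal E^*(d)\ge2u\big(1+c\,\varepsilon\,e^{c\sqrt\varepsilon}\big).$$

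**How much do more series help?** When $Nk\ge u+H$, the critical energy is of order $\sqrt{Nk(u+H)}$. The energy required per series therefore falls as $N^{-1/2}$.

**How much training is needed?** With $T_0\ge C_0k^2d$, the critical energy is within a constant factor of its value under unlimited training. When $T_0\ll k^2d$, the coefficient of $u$ is at least exponential in $k\sqrt{d/T_0}$, however many series are observed.

**When is ignorance of the model free?** For admissible $d$ and $u\to\infty$, we have $\mathcal E^*(d)\sim2u$ if and only if $Nk+H=o(u)$ and $k^2d=o(T_0)$.

The proofs also settle the fixed-sample problem.

**Corollary 4.1.** Let $d\ge k$ and $u\ge1$, and observe $F+Z\in\mathbb R^{d\times N}$. Consider testing $F=0$ against $F\in\mathcal M_k$, $\|F\|^2\ge E$, at level $e^{-u}$ and power $0.9$. The least feasible $E$ is of order $\psi$, and this order is attained in $O(Nd\log d)$ operations. For $N=1$ and fixed $u$, it is $k\log(1+d/k^2)$ if $k\le\sqrt d$, and $\sqrt d$ otherwise.

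## 5 Conclusion

We have determined the critical energy of the mSSA model, including its leading constant and the exact order of the excess. The results assume white Gaussian noise with known variance and a known bound $k$. One computational question remains. Step 3b is a structured low-rank approximation problem, for which we have no polynomial-time algorithm. When $u\ge Nk+H$, our efficient detector is therefore shown to attain the order of $\mathcal E^*$, but not that of $\mathcal E^*-2u$.

## A Related Work

We discuss three lines of work and identify the ideas taken from each.

**Singular Spectrum Analysis.** SSA was applied to CPD by Moskvina and Zhigljavsky [3]. The spatio-temporal model is due to Agarwal, Alomar and Shah [2]. The closest work to ours is [1], which bounds the ARL of one detector under spectral conditions. We remove those conditions and compare against all detectors.

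**Signals Obeying Unknown Recurrences.** Juditsky and Nemirovski [5] detect harmonics in the uniform norm when the nuisance frequencies are known. Ostrovskii [7] gives a tractable test of pure noise against a scalar recurrence, at energy $k$ times logarithmic factors. Corollary 4.1 gives the exact rate, which is polynomially smaller for $k\gg\sqrt d$.

Fitting a filter by convex programming, and commuting it with an ideal filter in the analysis, comes from [4, 6]. The bias correction in (4) resembles that of [16], and the noise splitting is a standard device [17]. Proposition 4.3 starts from the Christoffel function used in [7]. The scale $k^2/n$ is familiar from endpoint and extrapolation inequalities for exponential sums [8, 9]. Proposition 4.1 is inspired by the inequalities of Peller and Pekarskii for rational functions [15]. Bounding a supremum through the span of tensor powers is an idea of Barvinok [18].

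**Sparse and Sequential Testing.** Thresholded quadratic statistics and their second-moment lower bounds appear in [10]. The form of $H$ is modelled on [11], and the row-sparse case is treated in [12]. Lemma B.4 and Step I of Appendix B.8 adapt these arguments. First-order sequential bounds are classical [13], as are second-order terms for fixed parametric families [14]. Step II of Appendix B.8 adapts the sphere-packing converse of channel coding [19].

## B Proofs of Results in Section 4

### B.1 Helper Lemmas

**Lemma B.1 ([20]).** We have $P(\chi^2_N>N+2\sqrt{Nx}+2x)\le e^{-x}$. If $\xi_j\ge0$ are independent and $\sum_j\mathbb E\xi_j^m\le\frac{m!}2Vb^{m-2}$ for all $m\ge2$, then
$$P\Big(\sum_j(\xi_j-\mathbb E\xi_j)>\sqrt{2Vx}+bx\Big)\le e^{-x}.$$

**Lemma B.2 (Neyman–Pearson).** Let $x\ge C$. If a test has level $e^{-x}$ under $N(0,I)$ and power $0.8$ under $N(\mu,I)$, then $\|\mu\|\ge\sqrt{2x}+1/2$.

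*Proof.* The Neyman–Pearson lemma bounds $\|\mu\|$ below by the sum of the normal quantiles of orders $1-e^{-x}$ and $0.8$. The first is $\sqrt{2x}-o(1)$ and the second exceeds $0.84$. □

**Lemma B.3 (Schwarz–Pick and Wiener).** If $g$ is analytic with $|g|\le1$ on $\mathbb D$, then $|g'(z)|\le1/(1-|z|)$, and $|g_j|\le1-|g_0|^2$ for $j\ge1$.

**Lemma B.4.** Let $\mathbf Y=M+Z$ with $M$ fixed and $Z$ standard Gaussian, and let $S$ be as in (6).

1. $P\big(\bar S>C(K\theta+\|M\|^2)\big)\le2e^{-x}$.
2. If a set $J$ of at most $K$ rows of $M$ has energy $E$, then $P(\bar S\ge E/2-CK\theta)\ge0.95$.

*Proof.* Note that $Kh\ge x$, so $K\theta\ge2\sqrt{NKx}+2x$. By the Poisson representation of the noncentral chi-square law, we may write $\|\mathbf Y_j\|^2=\chi_j+\omega_j$. Here all variables are independent, $\chi_j\sim\chi^2_N$, $\omega_j\ge0$ and $\mathbb Ee^{\omega_j/4}=e^{\|M_j\|^2/2}$. Hence $\sum_j\omega_j\le2\|M\|^2+4x$ with probability at least $1-e^{-x}$.

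If $h<1/2$, then $h\gtrsim dx/K^2$, so $K\theta\gtrsim\sqrt{Ndx}+x$. Both claims follow from Lemma B.1 and Chebyshev's inequality.

Let $h\ge1/2$ and $\xi_j=(\chi_j-N-\theta)_+$. By Lemma B.1 and concavity, $P(\xi_j>y\theta/h)\le e^{-h-y}$ for $y\ge0$. Thus $\mathbb E\xi_j^m\le m!\,e^{-h}(\theta/h)^m$. Since $de^{-h}x\le K^2$ and $x\le Kh$, the sum $\sum\xi_j$ has standard deviation $O(K\theta)$. It exceeds its mean by $CK\theta$ with probability at most $e^{-x}$. Claim 1 follows from $S\le\sum\xi_j+\sum\omega_j$.

For claim 2, use
$$S\ge\sum_j\xi_j-\sum_{j\in J}\xi_j-K\theta+\sum_{j\in J}(\|\mathbf Y_j\|^2-N).$$
The second sum has mean at most $2K\theta$. The last has mean $E$ and variance at most $2NK+4E$. Apply the inequalities of Markov and Chebyshev. □

### B.2 Proof of Proposition 4.1

Normalize $\|F\|=1$ and index the rows by $0\le t<d$. We construct two matrices for the case where the rows $t\le(d-1)/2$ carry at least half of the energy. Their time reversals handle the other case.

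**Step I. A weighted Hankel matrix.** For $0\le i,j<m=\lceil d/2\rceil$ and $\nu\in[N]$, put
$$W_{i,(j,\nu)}=\big((i+1)(j+1)\big)^{-1/4}F_\nu(i+j).$$
Before weighting, all columns solve one recurrence, so $\operatorname{rank}W\le k$. Also $\sum_{i+j=t}((i+1)(j+1))^{-1/2}\le4$. Hence $\|W\|\le2$, and the nuclear norm of $W$ is at most $2\sqrt k$.

**Step II. Diagonal blocks.** For $l\ge0$, let $J_l=\{i<m:2^l\le i+1<2^{l+2}\}$, and let $W_l$ be the block with $i,j\in J_l$. Any pair with $(i+1)/(j+1)\in[1/2,2]$ lies in some block. For each $t\le(d-1)/2$ there are at least $c(t+2)$ such pairs with $i+j=t$, each with squared weight at least $2/(t+2)$. Therefore $\sum_l\|W_l\|^2\ge c$.

Keep the parity of $l$ that contributes more. The kept $J_l$ are disjoint, so the block-diagonal matrix $\bigoplus W_l$ also has nuclear norm at most $2\sqrt k$. Its ordered singular values satisfy $\sum_{i>K}s_i^2\le4k/K$. For $K=Ck$ we obtain $\sum_{i\le K}s_i^2\ge c$.

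**Step III. From singular values to Fourier coefficients.** The block $W_l$ uses the time interval $J_l+J_l$, of length $\ell\le6\cdot2^l$. These intervals are disjoint for a fixed parity.

Without its weights, $W_l$ is a submatrix of the stacked cyclic Hankel matrix of that interval. The singular values of the cyclic matrix are $\sqrt\ell\,\|\hat F(\omega)\|$, where $\hat F$ is the unitary discrete Fourier transform on the interval. The row and column weights are each at most $2^{-l/4}$. So the $i$th singular value of $W_l$ is at most $\sqrt6$ times the $i$th largest $\|\hat F(\omega)\|$.

Thus at most $K$ Fourier coefficients, taken over all kept intervals, carry energy at least $c$. For each parity, let $U$ apply the real sine–cosine Fourier transform on each interval and the identity elsewhere. Each complex coefficient is covered by two real ones. □

### B.3 Proof of Proposition 4.2

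**Step I. A dimension count.** Consider the complex matrices $F_\nu(t)=\sum_{i=1}^k\alpha_{i\nu}z_i^t$ with $0\le t<d$. Every member of $\mathcal M_k$ is a limit of these: perturb its recurrence to have distinct roots and keep the initial values. So the span $\mathcal V$ of their tensor powers $F^{\otimes q}$ contains the tensor powers of all members of $\mathcal M_k$.

The dimension of $\mathcal V$ equals the dimension of the span of the entries of $F^{\otimes q}$, viewed as polynomials in $(\alpha,z)$. These polynomials are invariant under permutations of $i$. They have degree $q$ in $\alpha$ and total degree at most $qd$ in $z$.

Each orbit of monomials contains one whose $z$-exponents are sorted. Adding $0,1,\dots,k-1$ to sorted exponents makes them distinct, so the number of sorted exponent vectors is at most
$$\frac1{k!}\binom{qd+k^2}{k}\le\Big(e^2\Big(1+\frac{qd}{k^2}\Big)\Big)^k .$$
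Multiplying by the number of $\alpha$-exponents gives $\dim\mathcal V\le D_q$.

**Step II. A moment bound.** Let $Z_c=(Z+iZ')/\sqrt2$, with $Z'$ an independent copy of $Z$. For a real unit $F\in\mathcal M_k$,
$$\big(\langle F,Z\rangle^2/2\big)^q\le|\langle F^{\otimes q},Z_c^{\otimes q}\rangle|^2\le\|\Pi_{\mathcal V}Z_c^{\otimes q}\|^2 .$$
Every unit symmetric tensor $\Theta$ satisfies $\mathbb E|\langle\Theta,Z_c^{\otimes q}\rangle|^2=q!$. So the right side has mean $q!\dim\mathcal V$. Apply Markov's inequality and $q!\le e\sqrt q\,(q/e)^q$. □

### B.4 Proof of Proposition 4.3

Integrals over circles use normalized measure.

**Step I. A spectral factor.** Take a real orthonormal basis $(b_j)$ of the multiples of $p$ of degree less than $n$. On the unit circle, put $\Sigma=n^{-1}\sum_j|b_j|^2$. Bessel's inequality gives $0\le\Sigma\le1$, and $\int(1-\Sigma)\le k/n$.

Apply the Fejér–Riesz theorem to $\Sigma/|p|^2$. This gives $\Sigma=|V|^2$, where $V$ is a real multiple of $p$ of degree less than $n$, has no zeros in $\mathbb D$, and satisfies $V(0)>0$. Such a polynomial is outer. With $\varphi=-\log|V|\ge0$,
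$$V(z)=\exp\Big(-\int\frac{\xi+z}{\xi-z}\,\varphi(\xi)\Big).\tag{8}$$

**Step II. The mass of $\varphi$.** The set $\{\Sigma<1/2\}$ is a finite union of arcs $I$, whose lengths satisfy $\sum\ell_I\le4\pi k/n$. Off this set, $\varphi\le1-\Sigma$. We claim that
$$\int_I\varphi\lesssim\ell_I(1+n\ell_I).\tag{9}$$
Let $\xi_0$ be an endpoint of $I$. On the circle $|z-\xi_0|=\ell_I$ we have $\log|V|\le n\ell_I$, because $|V(z)|\le\max(1,|z|)^n$. By subharmonicity, the mean of $\log|V|$ on this circle is at least $\log|V(\xi_0)|>-1$.

So the quarter of the circle facing the origin contains a point $z_1$ with $-\log|V(z_1)|\le4(1+n\ell_I)$. The Poisson kernel at $z_1$ is at least $c/\ell_I$ on $I$. Now (8) gives (9).

Call $I$ *long* if $\ell_I>1/n$, and then put $M_I=n\ell_I^2\ge\ell_I$. There are $O(k)$ long arcs, and
$$\sum_I\sqrt{M_I}\lesssim\sqrt\delta,\qquad\int_I\varphi\lesssim M_I .$$
The mass of $\varphi$ outside the long arcs is $O(k/n)$. Splitting (8) accordingly gives $V=V_0\prod_IV_I$, with each factor bounded by one.

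**Step III. Damping the long arcs.** Let $\xi_I$ be the midpoint of a long arc $I$, and put
$$\Gamma_I(z)=\frac{1-z\bar\xi_I}{1+M_I-z\bar\xi_I},\qquad\Gamma=\prod_I\Gamma_I .$$
On $\mathbb D$ we have $|\Gamma_I(z)|\le\min\{1,|z-\xi_I|/M_I\}$. The mean of $|\Gamma_I'|$ on $|z|=r$ is at most $M_I/(M_I+1-r)$.

Let $\tilde\Gamma$ be the convolution of $\Gamma$ with a Jackson kernel. This is an even nonnegative trigonometric polynomial of degree at most $n$, with mean one and first absolute moment $O(1/n)$. Set $Q_*=V\tilde\Gamma$.

By conjugation symmetry, $Q_*$ is a real multiple of $p$. It has degree less than $2n$ and is bounded by one. Moreover,
$$Q_*(0)\ge\exp\Big(-Ck/n-C\sum_IM_I\Big)\ge1-C\delta .$$

**Step IV. The norm $\|Q_*\|_B$.** For a polynomial of degree less than $2n$, the mean modulus on the unit circle is at most $r^{-2n}$ times that on $|z|=r$. It therefore suffices to integrate $|Q_*'|(1-|z|)^{-1/2}$ over $|z|\le1-1/n$. We use
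$$|Q_*'|\le|\tilde\Gamma'|+|\tilde\Gamma-\Gamma||V'|+|V_0'|+\sum_I|\Gamma_I||V_I'| .$$

- The first term has circle means at most $\sum_IM_I/(M_I+1-r)$. It contributes $O(\sum_I\sqrt{M_I})$.
- The circle means of $|\Gamma'|$ are $O(k)$, so those of $|\tilde\Gamma-\Gamma|$ are $O(k/n)$. By Lemma B.3 and (8), the second and third terms have circle means $O(k/(n(1-r)))$. They contribute $O(k/\sqrt n)$.
- Where $|z-\xi_I|\le\ell_I$, Lemma B.3 bounds the contribution of $|\Gamma_I||V_I'|$ by $C\ell_I\sqrt n=C\sqrt{M_I}$.
- Where $y\le|z-\xi_I|\le2y$ with $y\ge\ell_I$, (8) gives $|V_I'|\lesssim M_I/y^2$. This region has weighted area $O(y^{3/2})$. Summing $y^{3/2}\min\{1/y,M_I/y^2\}$ over dyadic $y$ gives $O(\sqrt{M_I})$.

The total is $O(\sqrt\delta)$. □

### B.5 Proof of Proposition 4.4

**Step I. The Gaussian part.** Let $Q\in\mathcal Q$. Lemma B.3 gives $|Q_j|\lesssim\delta$ for $j\ge1$, so $\|T_Q-I\|_{op}\lesssim\delta d$. This is at most $1/2$ when $C_0$ is large. Since $\sup|Q|\le1$, we also have $T_QT_Q^T+\Phi_Q\Phi_Q^T\preceq I$.

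It follows that $LL^T\preceq C\delta d\,I$, so (5) is well defined. Given $\mathbf X'$, the noise in $\mathbf Y$ is standard Gaussian. The remaining term is $B=\rho^{-1}T_{\hat Q}^{-1}\mathbf r_{\rm window}$, where $\mathbf r=\hat Q*\mathbf f_0$.

**Step II. Feasibility.** Let $\mathbf e'$ be the noise in $\mathbf X'$, and let $Q_*$ be the filter of Proposition 4.3 for the recurrence of $\mathbf f_0$. Let $\Pi$ project onto the span of the values of $\mathbf f_0$. Its rank is at most $R$.

The set $\mathcal D\cup Q_*\mathcal D$ is deterministic and has $O(n^4)$ elements of norm at most $3$. Fix $v\ge\log n$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-v}$, all $a,a'$ in this set satisfy
$$\|\Pi\mathbf e'[a]\|^2\lesssim R+v,\qquad\|\mathbf e'[a]\|^2\lesssim N+v,\qquad|\langle\mathbf e'[a'],\mathbf e'[a]\rangle-2N\langle a',a\rangle|\lesssim\lambda_v .\tag{10}$$
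We work on this event. Take $Q=Q_*$ and $y_a=\Pi\mathbf e'[Q_*a]$. Since $\mathbf f_0[Q_*a]=0$, the first inner product in (4) equals
$$\langle\mathbf e'[a'],\mathbf e'[Q_*a]\rangle-\langle\Pi\mathbf e'[a'],\Pi\mathbf e'[Q_*a]\rangle .$$
As $R+v\le\lambda_v$, (10) shows that (4) is feasible at level $v$. Hence $\hat Q$ satisfies (4) at level $2v$.

**Step III. Expansions in the dictionary.** For $\deg g<4n$ and $s\ge1$, write $g^{\downarrow s}=\sum_{j\ge0}g_{j+s}z^j$. Integration in polar coordinates gives
$$g^{\downarrow s}(z)=\frac1\pi\int_{\mathbb D}g'(w)\,\bar w^{s-1}\sum_{j<4n}(\bar wz)^j\,d^2w .$$
Every $a_w$ differs from an element of $\mathcal D$ by a combination of monomials with coefficients of total modulus $O(1)$. So $g^{\downarrow s}$ is a combination of elements of $\mathcal D$ with coefficients of total modulus $O(\|g\|_B)$.

Fix $1\le s\le d$ and put
$$g=Q_*^{\downarrow s}\,\hat Q=(Q_*\hat Q)^{\downarrow s}-\sum_{j<s}Q_{*,j}\,\hat Q^{\downarrow(s-j)} .$$
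The product rule gives $\|Q_*\hat Q\|_B\le\|Q_*\|_B+\|\hat Q\|_B$, and Step I gives $\sum_{j<s}|Q_{*,j}|\le2$. We therefore have two expansions,
$$g=\sum_ac_a\,\hat Qa=\sum_{a'}c'_{a'}\,a',\qquad\sum|c_a|+\sum|c'_{a'}|\lesssim\sqrt\delta .$$

**Step IV. The bias.** Combine the constraints (4) using these two expansions. With $y=\sum c_ay_a$, we get
$$\big|\langle\mathbf X'[g],\mathbf X'[g]-y\rangle-2N\|g\|^2\big|\lesssim\delta\lambda_v,\qquad\|y\|^2\lesssim\delta(R+v).$$
Write $\mu=\mathbf f_0[g]$ and $\eta=\mathbf e'[g]$. The second expansion and (10) give
$$\big|\|\eta\|^2-2N\|g\|^2\big|\lesssim\delta\lambda_v,\qquad\|\Pi\eta\|^2\lesssim\delta(R+v),\qquad\|\eta\|^2\lesssim\delta(N+v).$$
Since $\mu=\Pi\mu$,
$$\|\mu\|^2\le C\delta\lambda_v+2\|\mu\|\|\Pi\eta\|+\|y\|(\|\mu\|+\|\eta\|),$$
and hence $\|\mu\|^2\lesssim\delta\lambda_v$.

Finally, $Q_**\mathbf r=0$. At time $t_0+s$, this identity says that row $s$ of $T_{Q_*}\mathbf r_{\rm window}$ equals $-\mu$. Summing over $s$ and using Step I gives $\|B\|^2\lesssim\delta d\,\lambda_v$. □

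### B.6 Proof of Theorem 4.2 and of the Upper Bound in Theorem 4.1

It suffices to prove two facts for each admissible $d$. With no change, its test rejects with probability at most $1/(\gamma d^2)$. When $t_0=\tau-1$ and $\Delta\in\mathcal M_{2k}$ has the stated energy, it rejects with probability at least $0.9$. Summing the first fact over $d\ge2$ gives validity.

**Step I. The sparse test.** Here $K\theta\asymp\psi$. Apply Proposition 4.4 with $v=\bar u+\log n\lesssim u$. Outside probability $e^{-\bar u}$,
$$\|B\|^2\lesssim\sqrt{Nk}+\sqrt{Nu}+u\lesssim\psi .$$
Condition on $B$ and apply Lemma B.4(1) in each of the four bases. The false alarm probability is at most $9e^{-\bar u}=1/(\gamma d^2)$.

Under a change, Proposition 4.1 gives at most $K$ rows of some $U_i(\Delta/\rho+B)$ with norm at least $c\|\Delta\|-\|B\|$. Lemma B.4(2) then gives the required power once $\|\Delta\|^2\ge C\psi$.

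**Step II. Running time.** For fixed $v$, (4) consists of polynomially many second-order cone constraints. The convex functions in (3) can be evaluated to inverse-polynomial accuracy on a grid of polynomial size. Replacing $Q_*$ by $(1-\delta)Q_*$ and enlarging the constants leaves inverse-polynomial slack in every constraint. The ellipsoid method therefore applies. This proves Theorem 4.2, given the lower bound of Appendix B.8.

By (2), Step I also proves the upper bound of Theorem 4.1 when $u<Nk+H$.

**Step III. False alarms of the likelihood test.** Now let $u\ge Nk+H$. Then
$$A\asymp Nk\log\frac{eu}{Nk},\qquad Nk+\log(du)+\log n\lesssim A+H\lesssim u .$$
Write $\Lambda=C_1(A+H)$ and $x=\bar u+2\log\bar u$. For $0\le y\le x$, apply Proposition 4.2 with order $2k$ and $q=\lfloor\Lambda+y\rfloor\lesssim C_1u$. For large $C_1$,
$$\log(e^2\sqrt q\,D_q)\le C(A+H)\log C_1\le\Lambda .$$
Also apply Proposition 4.4 with $v=y+\log n$, for which $\lambda_v\le N+v\le\Lambda+y$. With $\beta=C\delta d$, the two propositions give
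$$P\big(G(Z)^2/2\ge\Lambda+y\big)\le e^{-y},\qquad P\big(\|B\|^2/\beta>\Lambda+y\big)\le e^{-y}.$$
With no change, the Cauchy–Schwarz inequality yields
$$G(\mathbf Y)^2\le(G(Z)+\|B\|)^2\le(2+\beta)\big(G(Z)^2/2+\|B\|^2/\beta\big).$$
Truncated at $x$, the excesses of the last two terms over $\Lambda$ are independent and dominated by standard exponential variables. So (7) holds with probability at most $(1+x)e^{-x}\le e^{-\bar u}$.

**Step IV. Power of the likelihood test.** Let $\zeta^2$ be the threshold in (7). Since $x-u\lesssim\log(du)$, we have $\zeta^2\le2u+C(\Lambda+\beta u)\lesssim u$. Taking $F=\Delta/\|\Delta\|$ gives
$$G(\mathbf Y)\ge\|\Delta\|/\rho-\|B\|+\langle F,Z\rangle .$$
With probability above $0.9$, both $\|B\|\le C\sqrt{\beta\Lambda}$ and $\langle F,Z\rangle>-2$. It therefore suffices that $\|\Delta\|^2$ be at least
$$\rho^2\big(\zeta+C\sqrt{\beta\Lambda}+2\big)^2\le2u+C\big(\sqrt u+\Lambda+\beta u\big),$$
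where we used $2\sqrt{\beta\Lambda u}\le\Lambda+\beta u$. Finally, $\beta u\lesssim\varepsilon u+1$. □

### B.7 Proof of Theorem 4.3

Let a valid detector attain energy $E$, and take $\tau=T_0+1$. When $\mathbf f\equiv0$, the event $\mathcal R=\{\hat\tau<\tau+d\}$ has probability at most $d/\gamma=e^{-u}$.

**Step I. A trend that is small during training.** Let $m\in\{k-1,k\}$ be odd, and put
$$P(t)=\Big(\frac{\sin(m\arcsin\sqrt y)}{m\sqrt y}\Big)^2,\qquad y=\frac{\tau-t}{T_0}.$$
This is a polynomial in $t$ of degree $m-1<k$, so it is non-explosive of order at most $k$. Its energy during training is
$$a\le\sum_{j\ge1}\min\{1,T_0/(m^2j)\}^2\le2T_0/m^2 .$$
For $0\le s<d$ and $x=\sqrt{s/T_0}\le1$,
$$P(\tau+s)=\Big(\frac{\sinh(m\operatorname{arsinh}x)}{mx}\Big)^2\ge c\,e^{mx}.$$
At least half of these $s$ have $mx\ge\sqrt\varepsilon/4$. So the energy $w$ of $P$ on the window satisfies $w/a\ge c\,\varepsilon e^{c\sqrt\varepsilon}$.

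**Step II. A two-point bound.** In the first series put $f_0=-\alpha P$ and $f_1=\alpha(a/w)P$, and let the other series vanish. Choose $\alpha$ so that the energy of the change, $\alpha^2(a+w)^2/w$, equals $E$.

The whole latent signal on $[1,T_0+d]$ then has energy $\alpha^2a(a+w)/w=E/(1+w/a)$. Lemma B.2, applied to $\mathcal R$, shows that this is at least $2u$. □

### B.8 Proof of the Lower Bound in Theorem 4.1

Keep $E$, $\tau$ and $\mathcal R$ as in Appendix B.7, and now take $\mathbf f_0=0$. Lemma B.2 gives $E-2u\ge\sqrt u$, and Theorem 4.3 gives $E-2u\gtrsim\varepsilon u$. It remains to show that $E-2u\gtrsim A+H$.

Let $\phi_j(t)\propto\cos(\pi j(t+1/2)/d)$, for $0\le j<d$, be the orthonormal cosine basis of the window. Put $\kappa=\lfloor k/2\rfloor$. Any combination of $\kappa$ of these vectors, with coefficients in $\mathbb R^N$, lies in $\mathcal M_k$. Fix $\kappa$ disjoint groups of $b=\lfloor d/\kappa\rfloor\ge2$ indices.

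**Step I. A second-moment bound.** Choose one index uniformly from each group. Give it the coefficient $\alpha$ times a uniform sign vector in $\{\pm1\}^N$. The resulting change has energy $\kappa N\alpha^2$.

With $x=N\log\cosh\alpha^2$, the likelihood ratio of this mixture has second moment
$$\Big(1+\frac{e^x-1}b\Big)^\kappa\le\min\big\{e^{\kappa x},\,e^{\kappa(e^x-1)/b}\big\}.$$
Choose $\alpha$ so that
$$x=\max\Big\{\frac u{2\kappa},\ \log\Big(1+\frac{ub}{2\kappa}\Big)\Big\}\gtrsim\frac{u+H}k .$$
The second moment is then at most $e^{u/2}$. By the Cauchy–Schwarz inequality, $\mathcal R$ has mixture probability at most $e^{-u/4}<0.9$. Hence $E>\kappa N\alpha^2$.

Since $\log\cosh y\le\min\{y,y^2/2\}$, we have $N\alpha^2\ge\max\{x,\sqrt{2Nx}\}$. Therefore
$$E\ge c_1\psi\ge c_1(A+H).\tag{11}$$
If $A+H\ge4u/c_1$, we are done. From now on we may assume $A+H\lesssim u$, which also implies $Nk\lesssim u$.

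**Step II. A packing bound.** Let $\mathcal C\subset\mathcal M_k$ consist of unit vectors at mutual distance at least $\eta$, where $\eta^2u\ge16$. Keep $m=\min\{|\mathcal C|,\lfloor e^{\eta^2u/16}\rfloor\}$ of them and scale them to energy $E\ge2u$. Nearest-neighbour decoding of the window identifies each one with error at most $me^{-\eta^2E/8}\le0.1$.

The decoder splits $\mathcal R$ into $m$ disjoint events. One of them has null probability at most $e^{-u}/m$, and it has probability at least $0.8$ under its own signal. Lemma B.2 gives
$$E-2u\ge\sqrt u+2\log m\ge\sqrt u+c\min\{\log|\mathcal C|,\ \eta^2u\}.\tag{12}$$

**Step III. Packing the amplitudes.** Fix $\kappa$ cosines. Their coefficients form a space of dimension $D=N\kappa\lesssim u$. For $\eta=(2+u/D)^{-1/4}$, its unit sphere contains an $\eta$-separated set of size at least $\eta^{-(D-1)}$.

Here $\eta^2u\gtrsim D\log(2+u/D)$, and $\eta^2u\ge16$ because $u\ge\log C_0$. Since $\sqrt u\gtrsim\log(2+u)$ and $H\lesssim u$, (12) yields
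$$E-2u\gtrsim D\log(2+u/D)\gtrsim A+k\log(1+u/k).$$

**Step IV. Packing the frequencies.** The Gilbert–Varshamov bound provides at least $b^{\kappa/4}$ words in $[b]^\kappa$ at mutual Hamming distance at least $\kappa/8$. Map each word to $\kappa^{-1/2}$ times the sum of the corresponding cosines, placed in the first series. These unit vectors are $1/2$-separated, so (12) gives
$$E-2u\gtrsim\min\{k\log(1+d/k),\ u\}.$$
We have both $H\le k\log(1+d/k)+k\log(1+u/k)$ and $H\lesssim u$. Together with Step III, this gives $E-2u\gtrsim A+H$. □

### B.9 Proof of Corollary 4.1

Apply the sparse test directly to $F+Z$, with $x=u+\log8$. Proposition 4.1 and Lemma B.4 give the upper bound and the running time. The proof of (11) uses only $u\ge1$ and gives the lower bound. □

## C Algorithm Pseudocode

```
Algorithm 1: Filtered change point detection
Parameters: T_0, k, γ
Data: Multivariate time series X(t) in R^N
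Result: Alarm time
for t = T_0+1, T_0+2, ... do
    for each admissible d ≤ t − T_0 do
        Split the 6n samples ending at time t − d into X', X'';
        Compute the filter from X' by solving (4);
        Compute the residual Y as in (5);
        if the refined detector is used and u ≥ Nk + H then
            Apply the likelihood test (7);
        else
            Apply the sparse test of Step 3a;
        if the test rejects then return t;
    end
end
```
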